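\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,times}
\usepackage[round]{natbib}
\usepackage[ruled,linesnumbered]{algorithm2e}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\defe}{\mathrel{\mathop:}=}

\title{Approximate Submodular Minimisation in\\
$\Theta(\log n/\log\log n)$ Adaptive Rounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the minimisation of a submodular function on $n$ elements, with
values in $[-M,M]$, to additive error $\varepsilon M$, where polynomially many
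value queries can be made in parallel in each round. The best existing method
takes $\widetilde O(n^{1/3}\varepsilon^{-2/3})$ rounds. \citet{cck21} asked
whether a polynomial dependence on $n$ is necessary, or whether the number of
rounds can be independent of $n$. This paper shows that neither is the case.
For every fixed $\varepsilon\le1/100$, the optimal number of rounds over the
class of all submodular functions is $\Theta(\log n/\log\log n)$. Our method
takes $O(\varepsilon^{-4}\log n/\log\log n+\varepsilon^{-6}\sqrt{\log n})$
rounds. A two-valued perturbation splits the Lov\'asz extension locally into
an increasing and a decreasing part, and a balancing rule keeps the two parts
in step even though their gradients change by polylogarithmic factors between
rounds. We also prove that
$\Omega\big(\varepsilon^{-1}\log n/\log(\varepsilon^{-1}\log n)\big)$ rounds
are necessary for $n^{-1/8}\le\varepsilon\le1/100$, even with $\exp(n^{1/4})$
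queries per round.
\end{abstract}

\section{Introduction}\label{sec:intro}

Submodular function minimisation (SFM) underlies image segmentation, MAP
inference in attractive graphical models and structured sparse estimation
\citep{bach13}. It can be solved with polynomially many value queries
\citep{gls81}, and nearly linearly many suffice for a fixed additive accuracy
\citep{clsw17,als20}. These methods are sequential, however, and gain little
from the ability to evaluate many sets at once.

We study the following parallel version of the problem. An algorithm has
access to a value oracle for a submodular function $f:2^{[n]}\to[-M,M]$. In
each \emph{round} it submits a batch of polynomially many sets, which may
depend on earlier answers, and receives their values. It must return a set
whose value is within $\varepsilon M$ of the minimum. The least number of
rounds in which this can be done is the \emph{adaptive complexity} of the
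problem, a measure introduced for submodular maximisation by \citet{bs18}.

For exact minimisation, \citet{bs20} prove that $\Omega(\log n/\log\log n)$
rounds are needed, and \citet{cgjs22} raise this to $\widetilde\Omega(n)$.
Their instances have exponentially large range relative to the optimality
gap, so they give no bound for a fixed $\varepsilon$. \citet{cck21} prove an
$\widetilde\Omega(1/\varepsilon)$ bound for the approximate problem. They
leave open whether a lower bound polynomial in both $n$ and $1/\varepsilon$
holds, or whether the number of rounds can be made independent of $n$
\citep[Sec.~1.1]{cck21}. To the best of our knowledge, the strongest upper
bound for general submodular functions and fixed $\varepsilon$ is the
$\widetilde O(n^{1/3}\varepsilon^{-2/3})$ of \citet[Thm.~2.5]{cgjs23}. It
treats the Lov\'asz extension as an $\ell_\infty$-Lipschitz convex function,
and for that class the factor $n^{1/3}$ cannot be avoided \citep{nem94}. Any
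substantial improvement must therefore use more than convexity. We use the fact
that the marginal value of an element can only grow when the element moves
forward in an ordering.

Our method first reduces the problem to minimising $h_1(S)+h_2([n]\setminus S)$
for two \emph{monotone} submodular functions. This is the dual of polymatroid
intersection, whose matroid case has a parallel auction algorithm
\citep{bt25}. After smoothing, the iterates have to travel a distance of order
$\log n$, and a step of length $\ln K$ may change each partial derivative by a
factor $K$. We show that the error caused by these changes does not
accumulate. At all times it is bounded by $O(K^2\log K)$ times the
\emph{current} gradient, whose $\ell_1$ norm is at most one. The result is a
trade-off of the form $\log n/\log K+K^2$. A trade-off of this kind was
obtained by \citet{bcs17} for distributed vertex cover, where the graph is
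given explicitly. Our way of boosting the accuracy follows the primal--dual
analysis of \citet{gk07} and the use of repeated maximal matchings by
\citet{ag13}.

\paragraph{Contributions.}
Our results are the following.
\begin{itemize}
\item We reduce approximate SFM to $O(\varepsilon^{-2})$ problems involving two
monotone functions (Lemma~\ref{lem:split}), and solve each of these with long
balanced steps (Lemma~\ref{lem:balance} and Theorem~\ref{thm:mono}). This gives
a method for every submodular function that takes
$O(\varepsilon^{-4}\log n/\log\log n+\varepsilon^{-6}\sqrt{\log n})$ rounds
(Theorem~\ref{thm:upper}).
\item We prove a lower bound of
$\Omega\big(\varepsilon^{-1}\log n/\log(\varepsilon^{-1}\log n)\big)$ rounds,
in which the costs of accuracy and of dimension multiply
(Theorem~\ref{thm:lower}).
\item The two bounds determine the adaptive complexity up to a constant factor
for every fixed $\varepsilon\le1/100$ (Corollary~\ref{cor:tight}). This answers
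the question of \citet{cck21}.
\end{itemize}

\paragraph{Notation.}
We write $[n]=\{1,\dots,n\}$ and assume $n\ge16$. The $i$th component of
$x\in\R^n$ is $x(i)$, and $x(S)=\sum_{i\in S}x(i)$. The characteristic vector
of $S$ is $\chi_S$, and $\one=\chi_{[n]}$. Inequalities, products, quotients,
minima and logarithms of vectors are componentwise. Level sets are denoted by
$S_\tau(x)\defe\{i:x(i)>\tau\}$, and marginal values by
$f(i\mid S)\defe f(S\cup\{i\})-f(S)$ for $i\notin S$.

\section{Preliminaries}\label{sec:prelim}

This section fixes the query model and collects the facts that we need about
the Lov\'asz extension and its smoothing.

\subsection{Problem Formulation}

A function $f:2^{[n]}\to\R$ is \emph{submodular} if
$f(i\mid S)\ge f(i\mid S')$ whenever $S\subset S'$ and $i\notin S'$. It is
\emph{monotone} if all its marginal values are nonnegative, and
\emph{normalised} if $f(\emptyset)=0$.

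\begin{definition}[Approximate SFM]
Let $\varepsilon\in(0,1]$. A randomised algorithm solves
\emph{$\varepsilon$-SFM} if, given $M>0$ and a value oracle for any normalised
submodular $f:2^{[n]}\to[-M,M]$, it returns with probability at least $2/3$ a
set $S$ such that
\begin{equation}\label{eq:goal}
f(S)\le\min_{A\subset[n]}f(A)+\varepsilon M .
\end{equation}
It takes $r$ \emph{rounds} if its queries form $r$ batches, each determined by
its random choices and the answers to earlier batches.
\end{definition}

\subsection{The Lov\'asz Extension}

For a normalised $f$ and $x\in\R^n$, sort the components as
$x(i_1)\ge\dots\ge x(i_n)$. The Lov\'asz extension is
$f^L(x)\defe\sum_{l=1}^n x(i_l)f(i_l\mid\{i_1,\dots,i_{l-1}\})$. One round of
$n$ queries evaluates it.

\begin{lemma}[\citealp{lovasz83,bach13}]\label{lem:lovasz}
Let $f$ be normalised and submodular.
\begin{enumerate}
\item[(i)] $f^L$ is convex and positively homogeneous, hence subadditive.
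Moreover, $f^L(\chi_S)=f(S)$ and $f^L(x+c\one)=f^L(x)+cf([n])$ for $c\in\R$.
\item[(ii)] For $x\ge0$, $f^L(x)=\int_0^\infty f(S_\tau(x))\,\mathrm d\tau$.
Hence every $x\in[0,1]^n$ has a level set of value at most $f^L(x)$, and $f^L$
is nondecreasing on $\R^n_{\ge0}$ if $f$ is monotone.
\item[(iii)] If the components of $x$ are distinct, then $f^L$ is
differentiable at $x$, with $i$th partial derivative $f(i\mid S_{x(i)}(x))$.
\end{enumerate}
\end{lemma}

For a nonnegative integer vector $y$, we compare the base point $y$ with the
perturbed point $y+\chi_S$ by rounding both at a common threshold, as in the
two-point oracle of \citet{farzin26}. Only the elements that cross the
threshold distinguish the two level sets, and Lemma~\ref{lem:lovasz}(ii) gives
\begin{equation}\label{eq:phi}
\varphi_y(S)\defe f^L(y+\chi_S)-f^L(y)
=\sum_{t=0}^\infty\Big[f\big(S_t(y)\cup\{i\in S:y(i)=t\}\big)-f(S_t(y))\Big].
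\end{equation}
Every term is normalised and submodular in $S$, and hence so is $\varphi_y$.
By Lemma~\ref{lem:lovasz}(i),
\begin{equation}\label{eq:phibound}
f([n])-f([n]\setminus S)=-f^L(-\chi_S)\le\varphi_y(S)\le f(S).
\end{equation}

\subsection{Exponential Smoothing}

Let $h:2^{[n]}\to[0,1]$ be normalised, monotone and submodular. Let
$Z\in\R^n$ have independent exponential components of mean one, so that
$\E\max_iZ(i)\le1+\ln n$. For $u\in\R^n$, define $g(u)\in\R^n$ by
\begin{equation}\label{eq:g}
g(u)(i)\defe\E\big[h\big(i\mid S_{u(i)+Z(i)}(u+Z)\big)\big].
\end{equation}
The random variable in \eqref{eq:g} lies in $[0,1]$ and costs two queries. The
multiplicative bounds in the next lemma come from the argument of \citet{kv05}
for the perturbed leader. The last assertion of item~(iii) is specific to
submodular functions.

\begin{lemma}[Smoothed gradient]\label{lem:smooth}
Let $u\in\R^n$, $\eta>0$ and $d\in[0,\eta]^n$.
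\begin{enumerate}
\item[(i)] $g(u)\ge0$ and $\sum_ig(u)(i)\le1$.
\item[(ii)] $\E h^L(u+d+Z)-\E h^L(u+Z)=\sum_id(i)\int_0^1g(u+td)(i)\,\mathrm dt$.
\item[(iii)] $e^{-\eta}g(u)\le g(u+d)\le e^\eta g(u)$. If $d(i)=\eta$, then
$g(u+d)(i)\ge g(u)(i)$.
\end{enumerate}
\end{lemma}

\section{Main Results}\label{sec:main}

We treat two monotone functions first, then general submodular functions, and
finally the lower bound. The proofs are collected in Appendix~\ref{app:proof}.

\subsection{Balanced Ascent for Two Monotone Functions}\label{subsec:mono}

Let $h_1,h_2:2^{[n]}\to[0,1]$ be normalised, monotone and submodular, with
smoothed gradients $g_1,g_2$ as in \eqref{eq:g}, and consider
\begin{equation}\label{eq:mono}
\OPT\defe\min_{S\subset[n]}\;h_1(S)+h_2([n]\setminus S)\le1 .
\end{equation}
Given an accuracy parameter $\kappa\in(0,1/10]$, set
\begin{equation}\label{eq:params}
\eta=\max\{1,\tfrac14\ln\ln n\},\quad K=e^\eta,\quad
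T=\Big\lceil\frac{1+\ln n}{\eta}+\frac{2K^2}{\kappa^2}\Big\rceil,\quad
R=\eta T,\quad\Lambda=\frac R\kappa,\quad N=\lceil\kappa^{-2}\rceil .
\end{equation}

Algorithm~\ref{alg:mono} maintains vectors $u_1,u_2\ge0$ with
$u_1+u_2\ge\Lambda\one$. We call $u_1(i)$ and $u_2(i)$ the two \emph{sides} of
element $i$. When $u_j$ moves by $d_j$, the \emph{work} of side $j$ of element
$i$ is
\begin{equation}\label{eq:work}
W_j(i)\defe d_j(i)\int_0^1g_j(u_j+td_j)(i)\,\mathrm dt .
\end{equation}
Each element tries to do the same amount of weighted work on its two sides,
while always moving at least one of them by the full step $\eta$.

\begin{algorithm}[t]
\caption{Balanced Ascent (statements involving $j$ apply to $j=1,2$)}
\label{alg:mono}
\KwIn{oracles for $h_1,h_2$, accuracy $\kappa$, parameters \eqref{eq:params}}
$u_j=\tfrac\Lambda2\one$\;
\For{phases $\ell=1,\dots,N$}{
  $D=\{i:u_1(i)+u_2(i)<\Lambda+R\}$, \quad $w_j=u_j+3R\one$, \quad $c_j=0$\;
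  \For{steps $1,\dots,T$}{
    estimate $\hat g_j$ with $g_j(u_j)<\hat g_j\le g_j(u_j)+\tfrac1n\one$, and
    set $p_j=K\hat g_j/w_j$\;\label{line:g}
    $z=\min\{c_1+\eta p_1,\;c_2+\eta p_2\}$, \quad
    $d_j=\chi_D\max\{0,z-c_j\}/p_j$\;
    estimate $\hat W_j$ with $0\le\hat W_j\le K\hat g_jd_j$ and
    $|\hat W_j-W_j|\le\tfrac1{2nT}\one$\;\label{line:W}
    $c_j\gets c_j+\hat W_j/w_j$, \quad $u_j\gets u_j+d_j$\;
  }
  $u_j\gets u_j/(1+\kappa)$, \quad $x_\ell=\min\{\one,u_1/\Lambda\}$\;
}
\Return the best set for \eqref{eq:mono} among the level sets of $x_1,\dots,x_N$
\end{algorithm}

Each of the two estimates takes one round. For $\hat g_j$, we average samples
of \eqref{eq:g} and add $1/(2n)$. For $\hat W_j$, we also draw $t$ in
\eqref{eq:work} uniformly at random, and project the estimate onto
$[0,K\hat g_j(i)d_j(i)]$. Since $d_j\le\eta\one$, this interval contains
$W_j(i)$ by Lemma~\ref{lem:smooth}(iii). An execution is \emph{accurate} if all
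estimates meet their tolerances. By Hoeffding's inequality and a union bound,
$\mathrm{poly}(n,1/\kappa,\log(1/\delta))$ queries make the execution accurate
with probability at least $1-\delta$.

\begin{lemma}[Balance]\label{lem:balance}
In any phase of an accurate execution, let $\bar W_j$ be the sum of $W_j$ over
the $T$ steps. Then
\begin{equation}\label{eq:balance}
\sum_{i=1}^n\Big|\frac{\bar W_1(i)}{w_1(i)}-\frac{\bar W_2(i)}{w_2(i)}\Big|
\le\frac{2K^2}{T}\le\kappa^2 .
\end{equation}
\end{lemma}

\begin{theorem}[Two monotone functions]\label{thm:mono}
Algorithm~\ref{alg:mono} takes $2NT+1$ rounds. In an accurate execution, its
output $S$ satisfies $h_1(S)+h_2([n]\setminus S)\le\OPT+17\kappa$.
\end{theorem}

\subsection{General Submodular Functions}\label{subsec:general}

Let $f$ be normalised and submodular, and scale it so that $M=1$. Fix an
integer $B\ge1$. Draw a uniformly random set $J\subset[n]$ and, independently,
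a uniformly random $s\in\{1,\dots,B\}$. For a nonnegative integer vector $x$,
put $y=x+s\chi_J$ and define
\begin{equation}\label{eq:psi}
\Phi(x)\defe\E f^L(y),\qquad
\psi_1(S)\defe\E\varphi_y(S\cap J),\qquad
\psi_2(S)\defe\E\varphi_y(S\setminus J).
\end{equation}
Each element thus has an upper and a lower position. The function $\psi_1$ is
the cost of raising the upper positions of $S$ by one, and $\psi_2$ is the cost
of raising the lower ones. Averaging over the common gap $s$ makes the
interaction between these two moves small.

\begin{lemma}[Local splitting]\label{lem:split}
For every nonnegative integer vector $x$, the following hold.
\begin{enumerate}
\item[(i)] $\Phi(x+\chi_S)-\Phi(x)\le\psi_1(S)+\psi_2(S)\le f(S)+3/B$ for all
$S\subset[n]$.
\item[(ii)] The numbers $a(i)\defe\psi_2(\{i\})$ satisfy $\sum_i|a(i)|\le3$, and
$\psi_2(i\mid S)\le a(i)\le\psi_1(i\mid S)$ for all $S$ and $i\notin S$.
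\end{enumerate}
\end{lemma}

By item~(ii), $\psi_1$ is increasing and $\psi_2$ is decreasing, up to a
modular function of bounded norm. Algorithm~\ref{alg:main} uses this to write
each descent step in the form \eqref{eq:mono}.

\begin{algorithm}[t]
\caption{Split Descent}
\label{alg:main}
\KwIn{oracle for $f:2^{[n]}\to[-1,1]$, accuracy $\varepsilon$}
$B=\lceil12/\varepsilon\rceil$, \quad $\kappa=\varepsilon/408$, \quad
$\zeta=\varepsilon/(16n)$, \quad $x=0$\;
\For{iterations $1,\dots,B^2$}{
  draw $\lceil9(n+B)/\zeta^2\rceil$ independent pairs $(s,J)$, and let
  $\hat\psi_1,\hat\psi_2$ be the empirical versions of \eqref{eq:psi} at $x$\;
  $\nu(i)=|\hat\psi_2(\{i\})|+3\zeta$ for $i\in[n]$\;
  define $h_1(S)=\tfrac16\big(\hat\psi_1(S)+\nu(S)\big)$ and
  $h_2(S)=\tfrac16\big(\hat\psi_2([n]\setminus S)-\hat\psi_2([n])+\nu(S)\big)$\;
  let $S$ be the output of Algorithm~\ref{alg:mono} on $(h_1,h_2,\kappa)$, and
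  set $x\gets x+\chi_S$\;
}
\Return the level set of $x$ with the smallest value of $f$
\end{algorithm}

\begin{theorem}[Upper bound]\label{thm:upper}
For every $\varepsilon\in(0,1]$, Algorithm~\ref{alg:main} solves
$\varepsilon$-SFM with $\mathrm{poly}(n,1/\varepsilon)$ queries in
\begin{equation}\label{eq:upper}
O\Big(\frac{\log n}{\varepsilon^4\log\log n}
+\frac{\sqrt{\log n}}{\varepsilon^6}\Big)\quad\text{rounds.}
\end{equation}
\end{theorem}

\subsection{Lower Bound}

We now show that the dependence on $n$ in \eqref{eq:upper} is optimal.

\begin{theorem}[Lower bound]\label{thm:lower}
There is an absolute constant $c_0>0$ with the following property. If
$n^{-1/8}\le\varepsilon\le1/100$, then every randomised algorithm that solves
$\varepsilon$-SFM with at most $\exp(n^{1/4})$ queries per round takes at least
\begin{equation}\label{eq:lower}
c_0\,\frac{\varepsilon^{-1}\ln n}{\ln(\varepsilon^{-1}\ln n)}\quad\text{rounds.}
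\end{equation}
\end{theorem}

Theorems~\ref{thm:upper} and~\ref{thm:lower} immediately give the following.

\begin{corollary}\label{cor:tight}
For every fixed $\varepsilon\in(0,1/100]$, the least number of rounds in which
$\varepsilon$-SFM can be solved with polynomially many queries is
$\Theta(\log n/\log\log n)$.
\end{corollary}

\section{Hard Example}\label{sec:hard}

This section describes the functions behind Theorem~\ref{thm:lower}. As in
\citet{bs20} and \citet{cck21}, they depend on a hidden random partition, of
which each round reveals one part. Geometrically decreasing weights, disguised
at small cost, also underlie the lower bounds of \citet{kmw16} for distributed
vertex cover and of \citet{bs18} for maximisation.

Let $n^{-1/8}\le\varepsilon\le1/100$, so that $n^{1/8}\ge100$. Put
$L=\lfloor1/(50\varepsilon)\rfloor\ge2$, and let $k$ be the largest integer
with $(1680L^2k^2)^k\le n^{1/4}$. Then $k\ge1$ and $Lk\le n^{1/8}/40$. Set
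\begin{equation}\label{eq:hardparams}
\beta=1680L^2k^2,\quad\lambda=\frac1{20L},\quad\gamma=\frac\lambda k,\quad
m=k\Big\lfloor\frac n{20Lk}\Big\rfloor,\quad r=(L-1)k+1,\quad
b_j=\frac{\beta^{k-j}}m .
\end{equation}
Partition $[n]$ uniformly at random into parts $P_0,P_1,\dots,P_r$ of the
following sizes. The $L$ \emph{major} parts $P_1,P_{k+1},\dots,P_r$ have size
$m$, the other parts with positive index have size $m/k$, and $P_0$ contains
the remaining elements. With $\omega_t=|P_t|/m$,
\begin{equation}\label{eq:sizes}
20L\le n/m\le21L,\qquad\textstyle\sum_{t\ge1}\omega_t\le2L,\qquad
\omega_0\ge18L,\qquad|P_0|\ge0.9n .
\end{equation}

Write $V_t=P_1\cup\dots\cup P_t$, and let $\rho_t=|S\cap P_t|/|P_t|$ be the
density of a set $S$ in $P_t$. For $t\ge1$ and $1\le j\le k$, let $t_j=t+j$ if
$P_t$ is major and $t<r$, and let $t_j=t$ otherwise. Define
\begin{align}
y_0(S)&=\beta^k\rho_0+\sum_{j=1}^kb_j|S|,\nonumber\\
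y_t(S)&=\beta^k\rho_t+\sum_{j=1}^k\Big(b_j|S\cap V_{t_j}|
+\min\{\gamma,\,b_j|S\setminus V_{t_j}|\}\Big),\qquad t\ge1,\label{eq:y}\\
\Psi_1&=\omega_0y_0+\sum_{t\ge1}\omega_t\min\{y_t,1+\lambda\},\qquad
\Psi_2=\omega_0+\sum_{t\ge1}\omega_t\min\{y_t+\lambda,1\},\label{eq:Psi}\\
f(S)&=\min\{\Psi_1(S),\Psi_2(S)\}-|S\setminus P_1|/m-|S|/n .\label{eq:hard}
\end{align}
The $j$th term in \eqref{eq:y} equals $b_j|S|$, and so carries no information,
until its cap $\gamma$ is reached. For a typical query, a term involving parts
that should stay hidden reaches its cap only after a heavier term has pushed
$y_t$ past the truncations in \eqref{eq:Psi}.

\begin{lemma}[Optimality gap]\label{lem:gap}
The function \eqref{eq:hard} is normalised and submodular, and $|f|\le22L$.
Moreover, $f(P_0)\le-0.7$, while $f(S)\ge\rho_r-\rho_0-0.1$ for every $S$.
\end{lemma}

To succeed, an algorithm must therefore tell $P_r$ from $P_0$. For $0\le q<r$,
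call the indices $0,q+1,\dots,r$ \emph{hidden}, and let
$\bar\rho=|S\setminus V_q|/(n-|V_q|)$, where $V_0=\emptyset$. We say that $S$
is \emph{$q$-balanced} if
\begin{equation}\label{eq:qbal}
|\rho_t-\bar\rho|\le\tfrac\lambda8\max\{\bar\rho,\beta^{-k}\}
\qquad\text{for every hidden }t.
\end{equation}

\begin{lemma}[One part per round]\label{lem:hide}
For each $0\le q<r$ there is a set function $f_q$, determined by
$P_1,\dots,P_{q+1}$, such that $f(S)=f_q(S)$ for every $q$-balanced $S$.
\end{lemma}

\section{Conclusions and Future Work}

We determined the adaptive complexity of submodular minimisation at any fixed
small additive accuracy. It is $\Theta(\log n/\log\log n)$, so it grows with
the ground set, but exponentially more slowly than for
$\ell_\infty$-Lipschitz convex functions. The upper bound combines a local
splitting into two monotone functions with a balancing rule that tolerates
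long steps.

Two limitations remain. First, we do not determine the dependence on
$\varepsilon$, for which \eqref{eq:upper} and \eqref{eq:lower} differ
polynomially. In particular, the round bound of \citet{cgjs23} is smaller than
ours once $\varepsilon$ is below about $n^{-1/16}$. Second, we have not
optimised the number of queries, which is a larger polynomial than their
$\widetilde O(n^2/\varepsilon^2)$. It would be interesting to attain the
optimal number of rounds with nearly linearly many queries.

\appendix
\section{Proofs of the main results}\label{app:proof}

We prove the statements in the order in which they appear, except that
Theorem~\ref{thm:lower} follows the two lemmas on which it rests.

\begin{proof}[Proof of Lemma~\ref{lem:smooth}]
The components of $u+Z$ are almost surely distinct. The marginal values in
\eqref{eq:g} are then nonnegative and telescope to $h([n])\le1$, which gives
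item~(i). The map $t\mapsto h^L(u+td+Z)$ is Lipschitz, and almost surely its
argument has distinct components for all but finitely many $t$. Item~(ii)
follows from Lemma~\ref{lem:lovasz}(iii) and Fubini's theorem.

For item~(iii), let $e_i=\chi_{\{i\}}$. The set in \eqref{eq:g} consists of the
elements $l\ne i$ with $u(l)-u(i)>Z(i)-Z(l)$. By submodularity, $g(u)(i)$ is
therefore a nonincreasing function of the differences $u(l)-u(i)$. If
$d(i)=\eta$, adding $d$ increases none of them, so $g(u+d)(i)\ge g(u)(i)$. In
general, each difference changes by at most $\eta$, so
\begin{equation}\label{eq:sandwich}
g(u-\eta e_i)(i)\le g(u+d)(i)\le g(u+\eta e_i)(i).
\end{equation}
The density of $Z(i)+\eta$ is everywhere at most $e^\eta$ times that of $Z(i)$,
and the marginal values are nonnegative. Hence
$g(v+\eta e_i)(i)\le e^\eta g(v)(i)$ for every $v$. Applying this with $v=u$
and $v=u-\eta e_i$ in \eqref{eq:sandwich} completes the proof.
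\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:balance}]
Elements outside $D$ do no work. Fix $i\in D$, and omit it from the notation.
Put $G_j=g_j(u_j)(i)+1/n$ and $j'=3-j$. We claim that throughout the phase
\begin{equation}\label{eq:invariant}
c_{j'}-c_j\le\eta K^2G_j/w_j,\qquad j=1,2 .
\end{equation}
This holds initially, when $c_1=c_2=0$. Suppose that it holds before a step,
and mark the values after the step by $+$. We have
$c_j\le c_j^+\le c_j+p_jd_j$, and likewise for $j'$. There are two cases.

If $z\ge c_{j'}$, then $c_{j'}^+\le z\le c_j+\eta p_j$. Moreover,
$\hat g_j\le G_j\le KG_j^+$ by Lemma~\ref{lem:smooth}(iii). Hence
\[
c_{j'}^+-c_j^+\le\eta p_j=\eta K\hat g_j/w_j\le\eta K^2G_j^+/w_j .
\]
If $z<c_{j'}$, then $d_{j'}=0$, so $c_{j'}^+=c_{j'}$ and the left-hand side of
\eqref{eq:invariant} does not increase. The minimum defining $z$ is attained
by side $j$, so $d_j=\eta$. The last assertion of Lemma~\ref{lem:smooth}(iii)
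then gives $G_j^+\ge G_j$. This proves \eqref{eq:invariant}.

By Lemma~\ref{lem:smooth}(i), the sum of $G_j$ over all elements is at most
$2$. Since $w_j\ge3R\one$, at the end of the phase
$\sum_i|c_1(i)-c_2(i)|\le4\eta K^2/(3R)$. Each of the $2n$ numbers $c_j(i)$
differs from $\bar W_j(i)/w_j(i)$ by at most $1/(6nR)$. The left-hand side of
\eqref{eq:balance} is therefore at most
$(4\eta K^2+1)/(3R)\le2\eta K^2/R=2K^2/T$, which is at most $\kappa^2$ by
\eqref{eq:params}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:mono}]
Each step takes two rounds, and the final comparison takes one. In each step,
every $i\in D$ moves both sides by at most $\eta$ and one side by exactly
$\eta$. Over the steps of a phase, each $u_j(i)$ thus grows by at most $R$, and
$u_1(i)+u_2(i)$ grows by at least $R$ for $i\in D$. Since
$\Lambda+R=(1+\kappa)\Lambda$, induction gives
\begin{equation}\label{eq:cover}
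u_1,u_2\ge0,\qquad\Lambda\one\le u_1+u_2\le(\Lambda+3R)\one
\end{equation}
between phases. Let $A_1$ attain the minimum in \eqref{eq:mono}, let
$A_2=[n]\setminus A_1$, and let $\bar h_j$ be the restriction of $h_j$ to
subsets of $A_j$. We use the potentials
\[
\cC\defe\sum_{j=1}^2\E h_j^L(u_j+Z),\qquad
\cL\defe\sum_{j=1}^2\E\,\bar h_j^L\Big(\ln\Big(\one+\frac{u_j+Z}R\Big)\Big),
\]
where $\bar h_j^L$ reads only the components in $A_j$. Let $\cC_\ell$ and
$\cL_\ell$ be their values after phase $\ell$. Let $\Delta\cC_\ell$ and
$\Delta\cL_\ell$ be their increases over the $T$ steps of that phase, before
the division by $1+\kappa$. Note that $\E\max_iZ(i)\le R$.

\emph{The output is bounded by $\cC$.} By \eqref{eq:cover},
$u_1\ge\Lambda x_\ell$ and $u_2\ge\Lambda(\one-x_\ell)$ after phase $\ell$.
Lemma~\ref{lem:lovasz}(ii) gives, for the output $S$,
\begin{equation}\label{eq:round}
\frac{\cC_\ell}\Lambda\ge\int_0^1\big[h_1(S_\tau(x_\ell))
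+h_2([n]\setminus S_\tau(x_\ell))\big]\mathrm d\tau
\ge h_1(S)+h_2([n]\setminus S).
\end{equation}
Homogeneity and subadditivity give
$(1+\kappa)h_j^L\big(\tfrac{u_j}{1+\kappa}+Z\big)\le h_j^L(u_j+Z)+\kappa h_j^L(Z)$,
and $\E h_j^L(Z)\le R$. Hence
$(1+\kappa)\cC_\ell\le\cC_{\ell-1}+\Delta\cC_\ell+2\kappa R$. Summing, and
using $\cC_0\le\Lambda+2R$, $\cC_N\ge0$ and $R=\kappa\Lambda$, we obtain
\begin{equation}\label{eq:sumC}
\kappa\sum_{\ell=1}^N\cC_\ell\le(1+2\kappa)\Lambda
+\sum_{\ell=1}^N\Delta\cC_\ell+2\kappa^2N\Lambda .
\end{equation}

\emph{The growth of $\cC$ is bounded by that of $\cL$.} During a step, put
$Y=u_j+td_j+Z$ for $t\in[0,1]$. The logarithm preserves the order of the
components. By Lemma~\ref{lem:lovasz}(iii), the $j$th term of $\cL$ therefore
grows in $t$ at the rate
\[
\sum_{i\in A_j}d_j(i)\,\E\Big[\frac{h_j(i\mid A_j\cap S_{Y(i)}(Y))}{R+Y(i)}\Big]
\ge\sum_{i\in A_j}d_j(i)\,\frac{g_j(u_j+td_j)(i)-e^{-R}}{w_j(i)} .
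\]
For the inequality, submodularity allows us to drop the intersection with
$A_j$. Moreover, $R+Y(i)\le w_j(i)$ unless $Z(i)>R$, which has probability
$e^{-R}$, and all marginal values lie in $[0,1]$. We integrate over the phase.
Each side moves by at most $R\le w_j(i)$, and
$ne^{-R}\le e^{-2/\kappa^2}\le\kappa^2$ by \eqref{eq:params}. Hence
\begin{equation}\label{eq:dL}
\Delta\cL_\ell\ge\sum_{j=1}^2\sum_{i\in A_j}\frac{\bar W_j(i)}{w_j(i)}-\kappa^2 .
\end{equation}
For $i\in D$ we have $w_1(i)+w_2(i)\le\Lambda+7R=(1+7\kappa)\Lambda$. Every
element belongs to $A_1$ or $A_2$, so Lemma~\ref{lem:smooth}(ii),
Lemma~\ref{lem:balance} and \eqref{eq:dL} yield
\begin{equation}\label{eq:dC}
\Delta\cC_\ell=\sum_{i\in D}\big(\bar W_1(i)+\bar W_2(i)\big)
\le(1+7\kappa)\Lambda\sum_{i\in D}\max_j\frac{\bar W_j(i)}{w_j(i)}
\le(1+7\kappa)\Lambda\big(\Delta\cL_\ell+2\kappa^2\big).
\end{equation}

\emph{The growth of $\cL$ is bounded by $\OPT$.} Each $\bar h_j^L$ is
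nondecreasing, and adding $c$ to all its arguments adds $c\,h_j(A_j)$ to its
value. Dividing $u_j$ by $1+\kappa$ lowers each logarithm by at most $\kappa$,
and hence lowers $\cL$ by at most $\kappa\OPT$. For the same reason,
$\cL_0\ge\OPT\ln(1+\tfrac1{2\kappa})$, while \eqref{eq:cover} and Jensen's
inequality give $\cL_N\le\OPT\ln(5+\tfrac1\kappa)$. Thus
$\cL_N-\cL_0\le\ln5\le2$, and
\begin{equation}\label{eq:sumL}
\sum_{\ell=1}^N\Delta\cL_\ell\le2+\kappa N\,\OPT .
\end{equation}

Finally, we substitute \eqref{eq:dC} and \eqref{eq:sumL} into \eqref{eq:sumC}
and divide by $\kappa N\Lambda$. Using \eqref{eq:round},
$1/(\kappa N)\le\kappa$ and $\OPT\le1$, we obtain
\[
h_1(S)+h_2([n]\setminus S)\le(1+2\kappa)\kappa+(1+7\kappa)(\OPT+4\kappa)+2\kappa
\le\OPT+14\kappa+30\kappa^2 .
\]
This is at most $\OPT+17\kappa$, since $\kappa\le1/10$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:split}]
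We have $\Phi(x+\chi_S)-\Phi(x)=\E\varphi_y(S)$. Define the interaction
\[
I(S)\defe\varphi_y(S\cap J)+\varphi_y(S\setminus J)-\varphi_y(S).
\]
Adding $i\in J$ to $S$ changes $I$ by
$\varphi_y(i\mid S\cap J)-\varphi_y(i\mid S)\ge0$, and the same argument applies
to $i\notin J$. Hence $0=I(\emptyset)\le I(S)\le I([n])$. The lower bound gives
the first inequality of item~(i).

For the second, put $\sigma_s=f^L(x+(s+1)\chi_J)-f^L(x+s\chi_J)$, which lies in
$[-2,1]$ by \eqref{eq:phibound}. Lemma~\ref{lem:lovasz}(i) gives
\[
\varphi_y(J)=\sigma_s,\qquad\varphi_y([n]\setminus J)=f([n])-\sigma_{s-1},\qquad
\varphi_y([n])=f([n]).
\]
Thus $I([n])=\sigma_s-\sigma_{s-1}$. For fixed $J$, its average over $s$
telescopes to $(\sigma_B-\sigma_0)/B\le3/B$. Together with
$\varphi_y(S)\le f(S)$, this proves item~(i).

For item~(ii), let $C=\{l\ne i:y(l)>x(i)\}$. This set is independent of the
event $i\in J$. By \eqref{eq:phi}, for any set $X$ with $i\notin X$,
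\[
\varphi_y(i\mid X)=f\big(i\mid S_{y(i)}(y)\cup\{l\in X:y(l)=y(i)\}\big).
\]
If $i\in J$, then $y(i)>x(i)$, so the conditioning set is contained in $C$. If
$i\notin J$, then $y(i)=x(i)$, so the conditioning set contains $C$, with
equality for $X=\emptyset$. Element $i$ affects $\psi_1$ only in the first case
and $\psi_2$ only in the second. By submodularity,
\[
\psi_2(i\mid S)\le\psi_2(\{i\})=\tfrac12\E f(i\mid C)\le\psi_1(i\mid S).
\]
Summing these inequalities along a chain and using \eqref{eq:phibound} gives
$-2\le\psi_2(S)\le a(S)\le\psi_1(S)\le1$ for every $S$. Taking $S$ to be the
set of positive, and then of negative, components of $a$ shows that
$\sum_i|a(i)|\le3$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Fix an iteration and condition on the past. The functions
$\hat\psi_1,\hat\psi_2$ are averages of normalised submodular functions with
values in $[-2,1]$. By Hoeffding's inequality and a union bound,
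\begin{equation}\label{eq:uniform}
|\hat\psi_j(S)-\psi_j(S)|\le\zeta\qquad\text{for all }S\subset[n],\ j=1,2,
\end{equation}
except with probability $2^{n+2}e^{-2(n+B)}\le1/(6B^2)$. Suppose that
\eqref{eq:uniform} holds. Then $|a(i)|+2\zeta\le\nu(i)\le|a(i)|+4\zeta$. By
Lemma~\ref{lem:split}(ii), we have $\nu([n])\le4$,
$\hat\psi_1(i\mid S)+\nu(i)\ge0$ and $\nu(i)-\hat\psi_2(i\mid S)\ge0$.
Complementation preserves submodularity, so $h_1$ and $h_2$ are normalised,
monotone and submodular, with values in $[0,1]$.

We run Algorithm~\ref{alg:mono} with failure probability $\delta=1/(6B^2)$.
With probability at least $2/3$, every iteration then satisfies
\eqref{eq:uniform} and has an accurate execution. Assume this from now on. (If
an estimate outside its range makes a step undefined, the algorithm stops and
returns $\emptyset$.)

Let $A$ minimise $f$. The function $6(h_1(S)+h_2([n]\setminus S))$ differs from
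$\hat\psi_1(S)+\hat\psi_2(S)$ by a constant. By Theorem~\ref{thm:mono},
\eqref{eq:uniform} and Lemma~\ref{lem:split}(i), the set $S$ chosen in any
iteration satisfies
\begin{equation}\label{eq:descent}
\Phi(x+\chi_S)-\Phi(x)\le\psi_1(A)+\psi_2(A)+102\kappa+4\zeta
\le f(A)+\frac3B+\frac\varepsilon2 .
\end{equation}
Applying \eqref{eq:phibound} $s\le B$ times gives $\Phi(0)\le B$ and
$f^L(x)\le\Phi(x)+2B$. Summing \eqref{eq:descent} over the $B^2$ iterations, we
find that the final $x$ satisfies
\[
f^L(x/B^2)\le f(A)+\frac6B+\frac\varepsilon2\le f(A)+\varepsilon .
\]
Since $x/B^2\in[0,1]^n$, Lemma~\ref{lem:lovasz}(ii) gives \eqref{eq:goal}.

One round computes $\nu$. After that, a query to $h_j$ is answered by
polynomially many non-adaptive queries to $f$. The total number of queries is
therefore polynomial, and the number of rounds is
$B^2(2NT+2)+1=O(\varepsilon^{-4}T)$. Since $\eta\ge\frac14\ln\ln n$ and
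$K^2\le e^2+\sqrt{\ln n}$, this is \eqref{eq:upper}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:gap}]
Nonnegative sums of monotone submodular functions, and their minima with
constants, are monotone and submodular. Hence so are $y_t$, $\Psi_1$ and
$\Psi_2$. The map $y\mapsto\min\{y,1+\lambda\}-\min\{y+\lambda,1\}$ is
nondecreasing, with values in $[-\lambda,\lambda]$. Therefore
$\Psi_1-\Psi_2$ is monotone, and by \eqref{eq:sizes},
\begin{equation}\label{eq:switch}
|\Psi_1-\Psi_2-\omega_0(y_0-1)|\le2L\lambda\le\omega_0\lambda/8 .
\end{equation}
It follows that $\Psi=\min\{\Psi_1,\Psi_2\}$ is submodular \citep{lovasz83}.
Indeed, the inequality $\Psi(S)+\Psi(S')\ge\Psi(S\cap S')+\Psi(S\cup S')$ is
clear if the same branch attains the minimum at $S$ and $S'$. Otherwise it
follows from
\[
\Psi_1(S)+\Psi_2(S')=(\Psi_1-\Psi_2)(S)+\Psi_2(S)+\Psi_2(S')
\ge\Psi_1(S\cap S')+\Psi_2(S\cup S').
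\]
Thus $f$ is submodular. We have $\Psi(\emptyset)=0$ and $0\le\Psi\le n/m$, so
$f$ is normalised and $|f|\le n/m+1\le22L$.

For $S=P_0$ and $t\ge1$ we have $y_t\le k\gamma=\lambda$. Hence
$\Psi_2(P_0)\le\omega_0+4L\lambda=\omega_0+0.2$, and
$f(P_0)\le0.2-|P_0|/n\le-0.7$.

For any $S$, we have $\Psi\ge\sum_{t\ge0}\omega_t\min\{y_t,1\}$. If $P_t$ is
major and $t<r$, then $y_t\ge b_k|S\cap P_{t+k}|=\rho_{t+k}$. For every other
$t$, we use $y_t\ge\rho_t$. These bounds count every part once, except that
$P_1$ is omitted and $P_r$ is counted twice. Hence
$\Psi(S)\ge|S\setminus P_1|/m+\rho_r$. Since $|S|/n\le\rho_0+0.1$, the last
claim follows.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:hide}]
Define $\tilde y_t$ by replacing some terms of the sum in \eqref{eq:y} with
$b_j|S|$. For $1\le t\le q$, we replace the terms with $t_j>q+1$. For $t>q$, we
replace all terms. Put $\tilde y_0=y_0$ and
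$\bar y=\beta^k\bar\rho+\sum_jb_j|S|$, and define
\[
\tilde\Psi_1=\sum_{t\text{ hidden}}\omega_t\tilde y_t
+\sum_{t=1}^q\omega_t\min\{\tilde y_t,1+\lambda\},\qquad
\tilde\Psi_2=\sum_{t\text{ hidden}}\omega_t
+\sum_{t=1}^q\omega_t\min\{\tilde y_t+\lambda,1\}.
\]
The first sum in $\tilde\Psi_1$ equals $\bar y\,(n-|V_q|)/m$. Both functions
are therefore determined by $P_1,\dots,P_{q+1}$, and so is the modular part of
\eqref{eq:hard}. It suffices to show that
$\min\{\Psi_1,\Psi_2\}=\min\{\tilde\Psi_1,\tilde\Psi_2\}$ at every $q$-balanced
set $S$.

We first show that $\min\{y_t,2\}=\min\{\tilde y_t,2\}$ for $t\ge1$. We always
have $\tilde y_t\ge y_t$. If they differ, some replaced term $j$ has
$b_j|S\setminus V_{t_j}|>\gamma$, where $t_j>q$. By \eqref{eq:sizes} and
$\gamma\beta=84Lk$,
\[
\bar\rho>\frac\gamma{b_jn}\ge\frac{\gamma\beta^{j-k}}{21L}
=4k\beta^{j-1-k}\ge\beta^{-k}.
\]
By \eqref{eq:qbal}, every hidden part then has density greater than
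$2k\beta^{j-1-k}$. If $t>q$, this gives $y_t\ge\beta^k\rho_t>2$. If $t\le q$,
then $P_t$ is major and $j'=q+1-t$ satisfies $1\le j'\le j-1$. The term $j'$
alone gives
\[
y_t\ge b_{j'}|S\cap P_{q+1}|\ge b_{j-1}\,\frac mk\,\rho_{q+1}>2 .
\]
This proves the claim. Replacing every $y_t$ by $\tilde y_t$ therefore leaves
\eqref{eq:Psi} unchanged at $S$. In particular, $\tilde\Psi_1\ge\Psi_1$ and
$\tilde\Psi_2\ge\Psi_2$ at $S$.

It remains to show equality for the branch that attains the minimum. By
\eqref{eq:qbal},
\begin{equation}\label{eq:close}
|\tilde y_t-\bar y|\le\tfrac\lambda8\max\{\bar y,1\}\qquad\text{for every hidden }t.
\end{equation}
Suppose that $\Psi_1\le\Psi_2$. Then $y_0\le1+\lambda/8$ by \eqref{eq:switch}.
Applying \eqref{eq:close} first to the index $0$ and then to any hidden $t$
gives $\tilde y_t\le(1+\lambda/8)^2/(1-\lambda/8)\le1+\lambda$. Hence
$\tilde\Psi_1=\Psi_1$. Suppose instead that $\Psi_2<\Psi_1$. Then
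$y_0\ge1-\lambda/8$. For hidden $t$, \eqref{eq:close} gives
$\tilde y_t\ge y_0-\lambda/4$ if $\bar y\le1$, and $\tilde y_t\ge1-\lambda/8$
otherwise. In both cases $\tilde y_t+\lambda\ge1$, and hence
$\tilde\Psi_2=\Psi_2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Take the random function \eqref{eq:hard} with $M=22L$, so that
$\varepsilon M\le0.44$. Condition on $P_1,\dots,P_q$ and fix a set $S$. For
hidden $t$, the number $|S\cap P_t|$ is hypergeometric with mean
$\bar\rho|P_t|$. The Chernoff bound holds for sampling without replacement
\citep[Thm.~4]{hoeffding63}. It shows that \eqref{eq:qbal} fails for this $t$
with probability at most $2\exp(-(\lambda/8)^2\beta^{-k}|P_t|/3)$. We have
$\beta^k\le n^{1/4}$, $|P_t|\ge n/(21Lk)$, $Lk\le n^{1/8}/40$ and
$n^{1/8}\ge100$, so
\[
\frac{(\lambda/8)^2\beta^{-k}|P_t|}3\ge\frac{n^{3/4}}{63\cdot160^2L^3k}
\ge\frac{n^{3/8}}{26}\ge3n^{1/4}.
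\]
Thus $S$ is $q$-balanced except with probability $2(r+1)e^{-3n^{1/4}}$.

Consider an algorithm with at most $r-1$ rounds, and fix its random choices.
Simulate it by answering the queries of round $q+1$ with $f_q$, and stop the
simulation if it exceeds the query budget. By induction, the queries of round
$q+1$ are determined by $P_1,\dots,P_q$, and the output is determined by
$P_1,\dots,P_{r-1}$. We take a union bound over at most $re^{n^{1/4}}$ sets.
Except with probability $2r(r+1)e^{-2n^{1/4}}<1/3$, every query of round $q+1$
is $q$-balanced, for all $q$, and the output is $(r-1)$-balanced.

On this event, the simulation coincides with the true execution by
Lemma~\ref{lem:hide}. The output $S$ satisfies
$|\rho_r-\rho_0|\le\lambda/4\le0.1$, so Lemma~\ref{lem:gap} gives
\[
f(S)\ge-0.2>f(P_0)+\varepsilon M .
\]
Averaging over the random choices of the algorithm, there is a partition on
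which it succeeds with probability less than $1/3$. Hence more than
$r-1=(L-1)k$ rounds are necessary.

Finally, $L-1=\Omega(1/\varepsilon)$ and $k\le\ln n$. The maximality of $k$
gives $(k+1)\ln\big(1680L^2(k+1)^2\big)>\frac14\ln n$. Therefore
$k\ge(k+1)/2=\Omega\big(\ln n/\ln(\varepsilon^{-1}\ln n)\big)$, which proves
\eqref{eq:lower}.
\end{proof}

\section{Additional remarks}\label{app:rem}

We close with two consequences of the results above.

\begin{remark}[Exact minimisation]
If $f$ is integer-valued and $M\ge1$, then Theorem~\ref{thm:upper} with
$\varepsilon=1/(2M)$ returns an exact minimiser. It uses $\mathrm{poly}(n,M)$
queries and $O(M^4\log n/\log\log n+M^6\sqrt{\log n})$ rounds. The methods of
\citet{cgjs23} take either $\widetilde O(n^{1/3}M^{2/3})$ rounds with
$\mathrm{poly}(n,M)$ queries, or two rounds with $n^{O(M)}$ queries.
\end{remark}

\begin{remark}[Monotone costs with modular rewards]
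The function \eqref{eq:hard} is a monotone submodular function minus a
nonnegative modular one. Theorem~\ref{thm:lower} therefore holds already for
this class. By Theorem~\ref{thm:upper}, at any fixed accuracy
$\varepsilon\le1/100$, arbitrary submodular functions need at most a constant
factor more rounds than this class does.
\end{remark}

\end{document}
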